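\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{{\mathsf d}}
\newcommand{\kk}{{\mathsf k}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\PP}{{\mathcal P}}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\title{\bf Model Reference Gaussian Process Regression:\\ Sample Complexity of Tracking from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the amount of data needed by the model reference Gaussian process regression (MR-GPR) controller of Kim, Chang, and Shim to track a feasible contractive reference model. The data are exact and may come from one bounded, randomly excited trajectory, which need not cover the operating region. The inverse model is assumed to be entire with a growth bound, but need not belong to the Hilbert space of the kernel. For a real-analytic plant with $n$ states and $m$ inputs, we show that $O(\log^{d}(1/\epsilon))$ samples, $d=n+m$, keep the tracking error below $\epsilon$ for all time with high probability. If the nonlinearity is matched, as in the Brunovsky form, then $(1+o(1))\,(2\log(1/\epsilon)/\log\log(1/\epsilon))^d/d!$ samples suffice. The latter count is optimal in the worst case, including its leading constant, among all methods that collect data before the reference is announced, even if they may reset the state and choose experiments adaptively. Finally, the result is applied to an inverted pendulum.
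\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Gaussian process regression (GPR) \cite{GPML} turns recorded transitions of an unknown plant into a model with an error estimate. When it is applied to the inverse model, which maps the present state and the desired next state to the input, the regression result is itself a controller. Kim, Chang, and Shim combined this idea with a reference model under the name MR-GPR \cite{KCS22,KCS23}. Their main state feedback result \cite[Theorem~2]{KCS23} says that, with the squared exponential (SE) kernel, any tracking accuracy is reached once the dataset is large enough.

That result has three limitations. First, it does not say how large the dataset must be. Second, it asks the recorded pairs $[x(t);x(t+1)]$ to become dense in a full-dimensional subset of $\R^{2n}$. This cannot happen when there are fewer inputs than states, because the pairs then lie in a closed set of measure zero. Third, its error estimate needs the inverse model to have finite norm in the reproducing kernel Hilbert space (RKHS) of the kernel. This fails for every input-affine plant, including the linear ones (Remark~\ref{rem:rkhs}).

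Later and related studies address parts of the problem. Jang et al.\ \cite{Jang26} give a condition, checkable on a finite dataset, under which an inverse kernel model achieves practical output regulation. They assume a known bound on the RKHS norm. Lederer et al.\ \cite{Lederer23} obtain vanishing tracking errors with forward models trained in episodes. In approximation theory, fast rates for the SE kernel are known for targets in the RKHS and nodes that fill the domain \cite{RZ10}. In one variable, Karvonen and Suzuki \cite{KS22} show that the optimal error in the RKHS is $(N!)^{-1/2}$ up to exponential factors, and Yarotsky \cite{Yar12} proves convergence at arbitrary nodes for targets analytic in a large enough domain. Smoothness alone is not enough, because of a Runge phenomenon \cite{PD05}. These results do not cover the data of a trajectory, which are dependent, may stay in a small region, and lie on an unknown and possibly curved surface in $\R^{2n}$.

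In this paper, the MR-GPR controller is left unchanged and its guarantee is strengthened. We assume exact data from a bounded, randomly excited experiment (Assumption~\ref{asm:data}) in place of dense data. We assume a growth bound on an entire inverse model (Assumption~\ref{asm:growth}), which is weaker than membership in the RKHS and allows all polynomial and trigonometric terms. With $d=n+m$, the number of samples sufficient for accuracy $\epsilon$ is then
\[
O\big(\log^{d}(1/\epsilon)\big)
\qquad\text{and}\qquad
\frac{1+o(1)}{d!}\left(\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{d}
\]
for real-analytic plants and for plants with matched nonlinearity, respectively (Theorem~\ref{thm:main}). No method that gathers its data before seeing the reference improves the second count in the worst case (Theorem~\ref{thm:lower}). In this sense, one dithered trajectory is asymptotically as informative as the best adaptive sequence of reset experiments.

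The main new step is Lemma~\ref{lem:sampling}, a quantitative persistency of excitation statement for polynomials of growing degree. Each time step brings fresh randomness in only $m$ of the $d$ coordinates, so the usual division of time into blocks, as in \cite{Sim18}, loses a constant factor. We show that all but a small fraction of the individual steps are informative.

The paper is organized in the following way. Section~\ref{sec:sys} states the problem and converts identification error into tracking error. Section~\ref{sec:main} develops the lemmas on the data and on GPR, and proves the main theorem. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:ex} treats examples, and Section~\ref{sec:conc} concludes.

{\it Notation:} We write $[a;b]$ for stacked column vectors, $\|\cdot\|$ for the Euclidean norm, $|Z|$ for Lebesgue measure, and $\|g\|_Z:=\sup_Z|g|$. The real polynomials of total degree at most $k$ in $d$ variables form the space $\PP_k$, of dimension $D_k=\binom{k+d}{d}$. For $N$ samples,
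\[
d:=n+m,\qquad \kappa:=(d!\,N)^{1/d},
\]
so that $D_k\sim N$ when $k\sim\kappa$. The letters $C$ and $a$ denote large and small positive constants that may change from line to line. They never depend on $N$, on a polynomial degree, or on the choice of hyperparameters within the range fixed below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System Description and Inverse Model-Based Tracking}\label{sec:sys}

The plant and the reference model are
\begin{align}
x(t+1)&=f(x(t),u(t)),\label{eq:plant}\\
x_R(t+1)&=f_R(x_R(t),t),\qquad x_R(0)=x(0),\label{eq:ref}
\end{align}
where $x\in\R^n$, $u\in\R^m$, $1\le m\le n$, the map $f$ is smooth and unknown, and $f_R$ is smooth in its first argument. Solutions of \eqref{eq:ref} that start in a compact convex set $\XX_R$ are supposed to remain there. Fix $\epsilon_0>0$, and let $\XX$ be the closed $\epsilon_0$-neighborhood of $\XX_R$. The first two assumptions follow \cite{KCS23}.

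\begin{asm}\label{asm:contr}
For some positive definite $\Theta$ and some $\gamma\in[0,1)$, the Jacobian $J=\partial f_R/\partial x$ satisfies $J(x,t)^T\Theta J(x,t)\le\gamma\Theta$ for all $x\in\XX$ and $t\ge0$.
\end{asm}

\begin{asm}\label{asm:inv}
There are compact sets $\XX_e\supset\XX$ and $\UU\subset\R^m$, and a map $c:\R^{2n}\to\R^m$, such that
\begin{itemize}
\item[(a)] $c([x;f(x,u)])=u$ for all $x\in\XX_e$ and $u\in\UU$;
\item[(b)] $f_R(x,t)\in f(x,\UU)$ for all $x\in\XX$ and $t\ge0$.
\end{itemize}
\end{asm}

We consider two classes of plants. The plant is \emph{real-analytic} if $f$ is real-analytic on $\R^{n+m}$. It is \emph{matched} if
\begin{equation}\label{eq:matched}
f(x,u)=A_0x+B_0\,\varphi(x,u)
\end{equation}
for matrices $A_0\in\R^{n\times n}$, $B_0\in\R^{n\times m}$ and a smooth map $\varphi$ into $\R^m$. None of $A_0$, $B_0$, $\varphi$ needs to be known.

\begin{exam}\label{ex:brun}
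Linear plants are matched. So is every plant with $m=n$, which is the only case in which the density hypothesis of \cite{KCS23} can hold. The Brunovsky form
\[
f(x,u)=[x_2;\dots;x_n;\,a_n(x)+b_n(x)u],\qquad b_n(x)\ne0,
\]
of \cite[Example~1]{KCS23} is also matched, with $c([x;x^+])=(x_n^+-a_n(x))/b_n(x)$. \hfill$\Box$
\end{exam}

Let $\mathcal M:=\{[x;f(x,u)]:x\in\XX_e,\ u\in\UU\}$. Choose $L_f$ such that $\|f(x,u)-f(x,u')\|\le L_f\|u-u'\|$ whenever $x\in\XX$, $u\in\UU$, and $\|u-u'\|\le1$. With $\lambda_{\min}$ and $\lambda_{\max}$ the extreme eigenvalues of $\Theta$, put
\[
\Gamma:=\frac{L_f\sqrt{\lambda_{\max}/\lambda_{\min}}}{1-\sqrt\gamma}.
\]
The following is the contraction argument of \cite[Theorem~1]{KCS23}, stated so that accuracy is needed only on $\mathcal M$.

\begin{thm}\label{thm:track}
Let Assumptions~\ref{asm:contr} and~\ref{asm:inv} hold, and let $\|\hat c-c\|\le\Delta$ on $\mathcal M$, where $\Delta\le1$ and $\Gamma\Delta\le\epsilon_0$. Then the feedback $u(t)=\hat c([x(t);f_R(x(t),t)])$ gives $\|x(t)-x_R(t)\|\le\Gamma\Delta$ for all $x(0)\in\XX_R$ and $t\ge0$.
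\end{thm}

\begin{proof}
Let $V(t):=\|\Theta^{1/2}(x(t)-x_R(t))\|$. We show by induction that $V(t)\le\sqrt{\lambda_{\min}}\,\Gamma\Delta$, which is true at $t=0$. If it holds at $t$, then $x(t)\in\XX$. By Assumption~\ref{asm:inv}, the point $\xi=[x(t);f_R(x(t),t)]$ lies in $\mathcal M$, and $c(\xi)\in\UU$ satisfies $f(x(t),c(\xi))=f_R(x(t),t)$. Integrating $J$ along a segment in the convex set $\XX$ gives
\[
V(t+1)\le\sqrt\gamma\,V(t)+\sqrt{\lambda_{\max}}\,L_f\Delta\le\sqrt{\lambda_{\min}}\,\Gamma\Delta .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MR-GPR Trained on a Single Trajectory}\label{sec:main}

An experiment produces states $x_\dd(t)$, inputs $u_\dd(t)$, and training inputs
\[
\xi_t:=[x_\dd(t);f(x_\dd(t),u_\dd(t))],\qquad t=0,\dots,N-1 .
\]
For a single trajectory, $\xi_t=[x_\dd(t);x_\dd(t+1)]$. Resets between steps are also allowed. Fix $0<h_-\le h_+$ and consider the SE kernels
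\begin{equation}\label{eq:kernel}
\kk_S(\xi,\xi')=\exp\big(-\tfrac12(\xi-\xi')^TS(\xi-\xi')\big),\qquad h_+^{-2}I\le S\le h_-^{-2}I .
\end{equation}
An amplitude factor would not change the posterior mean and is omitted. The $i$th input channel uses a matrix $S_i$ in this range. Its posterior mean is
\[
\mu_N^i(\xi)=[\kk_{S_i}(\xi,\xi_t)]_t^T\,[\kk_{S_i}(\xi_s,\xi_t)]_{s,t}^{-1}\,[u^i_\dd(t)]_t ,
\]
and the MR-GPR controller of \cite{KCS23} is
\begin{equation}\label{eq:ctrl}
u(t)=\mu_N([x(t);f_R(x(t),t)]),\qquad \mu_N:=[\mu_N^1;\dots;\mu_N^m].
\end{equation}

\begin{asm}\label{asm:growth}
There are $b>0$ and $\rho\in(0,2)$ such that each component $c_i$ extends to an entire function with
\begin{equation}\label{eq:growth}
|c_i(\xi)|\le b\exp\big(\|S_i^{1/2}\operatorname{Im}\xi\|^2+b\|\xi\|^\rho\big),\qquad\xi\in\C^{2n}.
\end{equation}
\end{asm}

\begin{rem}\label{rem:rkhs}
By \eqref{eq:complex} below, every element of the RKHS satisfies \eqref{eq:growth}. So does every entire function of order less than two, for all hyperparameters, and in particular every polynomial in the coordinates and in sines, cosines, and exponentials of linear forms. This extension matters. Suppose that $f(x,\cdot)$ is real-analytic on $\R^m$, as it is for input-affine plants, and that $|\UU|>0$. If $c_i$ were in the RKHS, the identity $c_i([x;f(x,u)])=u_i$ would extend to all $u\in\R^m$. This is impossible, since elements of the RKHS are bounded on $\R^{2n}$.
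\end{rem}

\begin{asm}\label{asm:data}
There are a filtration $(\FF_t)$, an integer $\ell\ge1$, and $W>0$ such that, for all $t\ge0$, the states $x_\dd(s)$, $s\le t$, and inputs $u_\dd(s)$, $s<t$, are $\FF_t$-measurable, and
\begin{itemize}
\item[(a)] $x_\dd(t)\in\XX_e$ and $u_\dd(t)\in\UU$;
\item[(b)] given $\FF_t$, the input $u_\dd(t)$ has a density bounded by $W$;
\item[(c)] given $\FF_t$, the state $x_\dd(t+\ell)$ has a density bounded by $W$.
\end{itemize}
\end{asm}

Only upper bounds on densities appear, so no stationarity, mixing, or coverage of $\XX_R$ is required. Condition (b) holds for any causal feedback plus an independent uniform dither of any positive amplitude. Condition (c) holds for independent resets with a bounded density. Without resets, it follows from a controllability condition.

\begin{lem}\label{lem:rank}
Let a single trajectory satisfy Assumption~\ref{asm:data}-(a),(b). Suppose that the Jacobian of the $\ell$-step transition map of \eqref{eq:plant} with respect to its $\ell$ inputs has rank $n$ on $\XX_e\times\UU^\ell$. Then (c) holds, after enlarging $W$.
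\end{lem}

\begin{proof}
Call the transition map $F(x,\mathbf u)$. Near each point of $\XX_e\times\UU^\ell$, replacing $n$ suitable coordinates of $\mathbf u$ by $F(x,\mathbf u)$ is a diffeomorphism. A finite cover and a change of variables give $|\{\mathbf u\in\UU^\ell:F(x,\mathbf u)\in Z\}|\le C|Z|$ for all $x\in\XX_e$ and Borel sets $Z$. Given $\FF_t$, the next $\ell$ inputs have a joint density bounded by $W^\ell$.
\end{proof}

The rank condition holds for controllable linear plants. It also holds for the Brunovsky form with $\ell=n$, where the Jacobian is triangular with values of $b_n$ on its diagonal.

We now introduce $d$ coordinates $w=[x;v]$ on $\mathcal M$:
\begin{align*}
\text{real-analytic plant:}&\quad v=u, &\Phi(w)&=[x;f(x,v)],\\
\text{matched plant:}&\quad v=\varphi(x,u), &\Phi(w)&=[x;A_0x+B_0v].
\end{align*}
Let $Q=[-R,R]^d$ contain the points $w$ obtained from all $(x,u)\in\XX_e\times\UU$, and let $\Omega\subset\R^{2n}$ be a cube containing $\Phi(Q)$. Then $\mathcal M\subset\Phi(Q)$, and $\xi_t=\Phi(w_t)$ with $w_t=[x_\dd(t);v_t]\in Q$. In the matched case, $u=c(\Phi(w))$ is a Lipschitz function of $v$ on $Q$, and Lipschitz maps enlarge measure by at most a constant factor. Hence in both cases, after enlarging $W$, the density of $v_t$ given $\FF_t$ is at most $W$. The density of $w_{t+\ell}$ given $\FF_t$ is then at most $W^2$.

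Four standard facts will be used.
\begin{itemize}
\item[(F1)] (Remez inequality \cite{BG73}.) If $V\subset\R^j$ is a cube, $Z\subset V$ has positive measure, and $\deg p\le k$, then $\|p\|_V\le(4j|V|/|Z|)^k\|p\|_Z$. Hence, at a random point of $V$ with density at most $W$, we have $|p|\ge(\delta/(4jW|V|))^k\|p\|_V$ with probability at least $1-\delta$.
\item[(F2)] If $V$ is a fixed cube, $k\ge1$, and $\deg p\le k$, then the absolute values of the coefficients of $p$ sum to at most $C^k\|p\|_V$. This follows by expanding $p$ in Chebyshev polynomials.
\item[(F3)] (Cauchy estimates.) Let $G$ be holomorphic and bounded by $M$ on a polydisc of radius $r_0$ in $\C^d$. On the concentric polydisc of radius $r\le r_0/2$, its Taylor polynomial of degree $k$ has error at most $2^dM(2r/r_0)^{k+1}$.
\item[(F4)] (Azuma's inequality.) If each of $j$ successive events has conditional probability at most $q$ given the earlier ones, then more than $qj+s$ of them occur with probability at most $e^{-s^2/(2j)}$.
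\end{itemize}

The next lemma says that $N$ consecutive samples determine, quantitatively, a space of polynomials of dimension almost $N$. Its proof uses the log-determinant potential familiar from least squares identification \cite{LW82}.

\begin{lem}\label{lem:sampling}
Let the plant be real-analytic or matched, let Assumptions~\ref{asm:inv}--\ref{asm:data} hold, and let $\eta\in(0,1)$ and $k=\lfloor(1-\eta)\kappa\rfloor$. For large $N$, with probability at least $1-e^{-aN}$,
\begin{equation}\label{eq:sampling}
\|p\|_Q\le C^k\max_{t<N}|p(w_t)|\qquad\text{for all }p\in\PP_k .
\end{equation}
The constants and the threshold on $N$ depend only on $n,m,\ell,W,R,\eta$.
\end{lem}

\begin{proof}
Rescale so that $Q=[-1,1]^d$, and write $D=D_k$. Since $d\ge2$, we have $D\le(1-\eta)N$ for large $N$. Give $\PP_k$ the $L^2$ norm of the product Chebyshev probability measure. The normalized products of Chebyshev polynomials form an orthonormal basis bounded by $2^{d/2}$. Identify $p$ with its coefficient vector, so that $p(w)=p^T\psi(w)$ with $\|\psi(w)\|^2\le2^dD$. Thus
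\begin{equation}\label{eq:norms}
\|p\|\le\|p\|_Q\le\sqrt{2^dD}\,\|p\| .
\end{equation}
Define the $\FF_t$-measurable quantities
\[
M_t:=\sum_{s<t}\psi(w_s)\psi(w_s)^T,\qquad \Psi_t(\lambda):=\log\det(M_t+\lambda I).
\]
The eigenvalues of $M_t$, and hence $\Psi_t$, are nondecreasing in $t$. For $\lambda\le1$ and large $N$,
\begin{equation}\label{eq:cap}
\Psi_N(\lambda)\le D\log(2^dDN+1)\le Dk .
\end{equation}
If $\|p\|=1$, $p^TM_sp\le\lambda$, and $t\ge s$, then the determinant lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:incr}
\Psi_{t+1}(\lambda)-\Psi_s(\lambda)\ge\log\big(1+\psi(w_t)^T(M_s+\lambda I)^{-1}\psi(w_t)\big)\ge\log\frac{p(w_t)^2}{2\lambda}.
\end{equation}
All eigenvectors and singular vectors below are selected measurably.

\emph{Step 1: a large subspace keeps $\ell+1$ dimensions when $x$ is frozen.}
Put $\beta_k:=2^n\binom{k+n}{n}$ and $r_k:=(\ell+1)\beta_k$. Since $n<d$, we have $r_k=o(N)$. Let $\mathcal V\subset\PP_k$ be a subspace of dimension at least $r_k$. For $x\in[-1,1]^n$, let $T_x$ send $p\in\mathcal V$ to $p(x,\cdot)$, measured in the Chebyshev $L^2$ norm in $v$. Denote the singular values of $T_x$ by $s_1(x)\ge s_2(x)\ge\cdots$.

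The Cauchy--Schwarz inequality in the $x$-basis gives $s_1(x)^2\le\beta_k$. By Fubini's theorem, the Chebyshev average of $\sum_js_j(x)^2$ over $x$ equals $\dim\mathcal V\ge(\ell+1)\beta_k$. So there is a point $x_0$ with $\sum_{j>\ell}s_j(x_0)^2\ge1$, and hence $s_{\ell+1}(x_0)^2\ge1/D$. Let $p_i$ and $q_i$, $i\le\ell+1$, be the leading right and left singular vectors of $T_{x_0}$. Then
\[
\pi(x):=\det\big[\langle T_xp_i,q_j\rangle\big]_{i,j\le\ell+1}
\]
is a polynomial of degree at most $(\ell+1)k$, and
\[
|\pi(x_0)|\ge D^{-(\ell+1)/2},\qquad|\pi(x)|\le\beta_k^{\ell/2}s_{\ell+1}(x).
\]
Fix $\delta:=\eta/12$. By (F1), a random point $x$ with density at most $W$ satisfies $s_{\ell+1}(x)\ge C^{-k}$ with probability at least $1-\delta$, where $C$ does not depend on $\mathcal V$.

\emph{Step 2: few eigenvalues remain small.}
Let $\lambda_1=e^{-A_1k}$, with $A_1$ chosen below. For $t\ge\ell$, let $\mathcal V_t$ be spanned by the eigenvectors of $M_{t-\ell}$ with eigenvalues at most $\lambda_1$. Condition on $\FF_{t-\ell}$, and suppose that $\dim\mathcal V_t\ge r_k$. By Step~1 and Assumption~\ref{asm:data}-(c), with probability at least $1-\delta$ there is an $(\ell+1)$-dimensional subspace of $\mathcal V_t$ on which $\|p(x_\dd(t),\cdot)\|\ge C^{-k}\|p\|$.

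This subspace contains a unit vector $p$ that vanishes at the $\ell$ intermediate samples $w_{t-\ell},\dots,w_{t-1}$. The vector $p$ is $\FF_t$-measurable, and $p^TM_tp=p^TM_{t-\ell}p\le\lambda_1$. Now apply (F1) to $p(x_\dd(t),\cdot)$ and $v_t$, given $\FF_t$, and then apply \eqref{eq:incr} with $s=t$. With probability at least $1-2\delta$ given $\FF_{t-\ell}$, we obtain
\begin{equation}\label{eq:gain}
\Psi_{t+1}(\lambda_1)-\Psi_t(\lambda_1)\ge(A_1-C_1)k,
\end{equation}
where $C_1$ does not depend on $A_1$.

Call $t$ bad if $\dim\mathcal V_t\ge r_k$ and \eqref{eq:gain} fails. This event is $\FF_{t+1}$-measurable. By (F4) in each residue class modulo $\ell+1$, at most $3\delta N$ times $t<N$ are bad, except with probability $e^{-aN}$. Let $N_1:=\lfloor(1-\eta/2)N\rfloor$. If $M_{N_1}$ had $r_k$ eigenvalues at most $\lambda_1$, then so would all earlier $M_t$. Then \eqref{eq:gain} would hold at least $N_1-\ell-3\delta N\ge(1-7\eta/8)N$ times. Since $\Psi_0(\lambda_1)=-DA_1k$, \eqref{eq:cap} would give
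\[
(1-7\eta/8)(A_1-C_1)\le(1-\eta)(A_1+1).
\]
Fix $A_1>C_1$ so large that this is false. Then $M_{N_1}$ has fewer than $r_k$ eigenvalues at most $\lambda_1$.

\emph{Step 3: the remaining samples remove the exceptions.}
Let $\lambda_2=e^{-A_2k}$ with $A_2>A_1$. By Step~2 and \eqref{eq:cap},
\begin{equation}\label{eq:left}
\Psi_N(\lambda_2)-\Psi_{N_1}(\lambda_2)\le D(A_1+1)k+r_kA_2k .
\end{equation}
The times $N_1,\dots,N-1$ contain at least $\eta N/(3(\ell+1))$ disjoint blocks $\{s,\dots,s+\ell\}$. For each block, let $p$ be a unit eigenvector of $M_s$ for its least eigenvalue. By (F1) and \eqref{eq:norms}, we have $|p(w_{s+\ell})|\ge C^{-k}$ with probability at least $1/2$ given $\FF_s$. By (F4), this occurs in at least one third of the blocks, except with probability $e^{-aN}$.

Suppose that the least eigenvalue of $M_N$ is at most $\lambda_2$. By \eqref{eq:incr}, each of these blocks then increases $\Psi(\lambda_2)$ by at least $(A_2-C_2)k$, where $C_2$ does not depend on $A_2$. So \eqref{eq:left} implies
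\[
\frac{\eta\,(A_2-C_2)}{9(\ell+1)}\le A_1+1+\frac{r_k}{N}A_2 .
\]
For a large fixed $A_2$, this is false for all large $N$. Hence $\sum_{t<N}p(w_t)^2\ge e^{-A_2k}\|p\|^2$ for all $p\in\PP_k$, and \eqref{eq:norms} gives \eqref{eq:sampling}.
\end{proof}

For real-analytic plants we also need a known propagation of smallness estimate \cite{Ves99}, whose short proof is included.

\begin{lem}\label{lem:prop}
Let $r_0,M>0$ and $0<z_0\le|Q|$. There are $C_0\ge1$ and $\theta>0$ with the following property. If $G$ is holomorphic and bounded by $M$ on the union of the polydiscs of radius $r_0$ centered in $Q$, and is real on real points, then $\|G\|_Q\le C_0\|G\|_Z^\theta$ for every $Z\subset Q$ with $|Z|\ge z_0$.
\end{lem}

\begin{proof}
Put $\nu:=3^{-d}z_0/|Q|$. Divide $Q$ into equal cubes of half side $r$, with $(4d/\nu)(6r/r_0)\le1/2$. Let $Q'$ be one of them, and let $3Q'$ be its concentric triple. If $Z'\subset Q'$ and $|Z'|\ge\nu|3Q'|$, then (F1) and (F3) give
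\[
\|G\|_{3Q'}\le(4d/\nu)^k\|G\|_{Z'}+2^{d+1}M2^{-k}\qquad\text{for every }k\ge0 .
\]
Take the largest $k$ with $(8d/\nu)^k\|G\|_{Z'}\le M$, or let $k\to\infty$ if $\|G\|_{Z'}=0$. This yields $\|G\|_{3Q'}\le C\|G\|_{Z'}^{\theta_0}$ with $\theta_0=\log2/\log(8d/\nu)$. For some $Q'$ we may take $Z'=Z\cap Q'$. Each neighboring cube $Q''\subset3Q'$ then serves as $Z'$ for $3Q''$. A bounded number of such steps reaches every cube.
\end{proof}

We turn to GPR. Let $\HH=\HH_S$ be the RKHS of \eqref{eq:kernel}, and put $E(\xi):=e^{-\xi^TS\xi/2}$. By \cite{SHS06,Bar61}, $\HH$ consists of the functions $g(\xi)=E(\xi)F(S^{1/2}\xi)$, where $F(\zeta)=\sum_\alpha F_\alpha\zeta^\alpha$ has real coefficients and
\begin{equation}\label{eq:fock}
\|g\|_\HH^2=\sum_\alpha\alpha!\,F_\alpha^2=\pi^{-2n}\int_{\C^{2n}}|F(\zeta)|^2e^{-\|\zeta\|^2}\,d\zeta<\infty .
\end{equation}
The Cauchy--Schwarz inequality and (F2) give, respectively,
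\begin{align}
|g(\xi)|&\le\|g\|_\HH\exp\big(\|S^{1/2}\operatorname{Im}\xi\|^2\big),&&\xi\in\C^{2n},\label{eq:complex}\\
\|Ep\|_\HH&\le C^K\sqrt{K!}\,\|p\|_\Omega,&&\deg p\le K,\ K\ge1 .\label{eq:polynorm}
\end{align}
Let $I_Ng$ denote the function of least $\HH$-norm that agrees with $g$ at $\xi_0,\dots,\xi_{N-1}$. For $S=S_i$, we have $\mu_N^i=I_Nc_i$. The posterior standard deviation is
\begin{align*}
\sigma_N(\xi)&=\operatorname{dist}_\HH\big(\kk_S(\xi,\cdot),\ \operatorname{span}\{\kk_S(\xi_t,\cdot):t<N\}\big)\\
&=\max\{|g(\xi)|:\|g\|_\HH\le1,\ g(\xi_t)=0\text{ for }t<N\},
\end{align*}
and $|g-I_Ng|\le\|g\|_\HH\,\sigma_N$ for $g\in\HH$; see \cite{Kan18}. Put $P_N:=\|\sigma_N\|_{\Phi(Q)}$.

\begin{lem}\label{lem:var}
Let Assumptions~\ref{asm:inv}--\ref{asm:data} hold. For large $N$, with probability at least $1-e^{-aN}$, the following holds for all $S$ in \eqref{eq:kernel}.
\begin{itemize}
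\item[(a)] For a real-analytic plant, $P_N\le e^{-a\kappa}$.
\item[(b)] For a matched plant and any fixed $\eta\in(0,1)$, $P_N\le\kappa^{-(1-\eta)\kappa/2}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Comparing the Fourier transforms of the kernels shows that the unit ball of $\HH_S$ lies in $(h_+/h_-)^n$ times the unit ball for $h_-^{-2}I$. So it suffices to treat $S=h_-^{-2}I$, and we may assume $P_N>0$. The map $\Phi$ extends holomorphically and boundedly to the polydiscs of some radius $r_0$ centered in $Q$. By \eqref{eq:complex}, all functions $g\circ\Phi$ with $\|g\|_\HH\le1$ are bounded there by one constant $M$.

Divide time into blocks $\{s,\dots,s+\ell\}$. For each block choose, $\FF_s$-measurably, a function $g$ in the unit ball that vanishes at the earlier training inputs and has $\|g\circ\Phi\|_Q=P_s$. Apply Lemma~\ref{lem:prop} with $z_0=1/(2W^2)$. It shows that $|g\circ\Phi|<(P_s/2C_0)^{1/\theta}$ only on a subset of $Q$ of measure less than $z_0$. With probability at least $1/2$ given $\FF_s$, therefore,
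\[
\sigma_s(\xi_{s+\ell})\ge(P_s/2C_0)^{1/\theta}.
\]
By (F4), this holds for $j\ge aN$ blocks, except with probability $e^{-aN}$.

We estimate the kernel matrix $\mathbf K$ of these $j$ points in two ways, as in the analysis of greedy algorithms \cite{DPW13}. Gram--Schmidt orthogonalization and $P_s\ge P_N$ give
\[
\det\mathbf K\ge(P_N/2C_0)^{2j/\theta}.
\]
For the other direction, cover $Q$ by a fixed number of cubes of half side $r_0/4$ centered in $Q$. The Taylor coefficients of $g\circ\Phi$ at their centers are bounded linear functionals of $g$. By (F3), all vectors $\kk_S(\Phi(w),\cdot)$, $w\in Q$, lie within $\tau:=2^dM2^{-k}$ of one subspace of $\HH$ of dimension at most $CD_k$. Choose $k\ge a\kappa$ with $CD_k\le j/2$; then $\tau\le1$ for large $N$. At least $j/2$ eigenvalues of $\mathbf K$ are at most $j\tau^2$, and all are at most $j$. Thus $\det\mathbf K\le(j\tau)^j$, and $(P_N/2C_0)^{2/\theta}\le N\tau$. This proves (a).

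(b) Let $k=\lfloor(1-\eta/2)\kappa\rfloor$, and assume the event of Lemma~\ref{lem:sampling} for this $k$. Let $\|g\|_\HH\le1$, with $g(\xi_t)=0$ for $t<N$. Since $\Phi$ is linear, \eqref{eq:complex} bounds $g\circ\Phi$ by $e^{Ck}$ on the polydisc of radius $\sqrt k$ about the origin. By (F3), its Taylor polynomial $p\in\PP_k$ has error at most $C^kk^{-k/2}$ on $Q$. In particular, $|p(w_t)|\le C^kk^{-k/2}$ for all $t<N$. By \eqref{eq:sampling}, a bound of the same form holds for $\|p\|_Q$, and hence for $\|g\circ\Phi\|_Q$. This proves (b).
\end{proof}

The next lemma replaces the RKHS error estimate used in \cite{KCS23}. Approximating the target by an element of the RKHS is a standard device; see \cite{NWW06} for Sobolev kernels. The treatment of clustered nodes, by a localized polynomial times Lagrange factors, follows the idea in \cite{KN19}.

\begin{lem}\label{lem:escape}
Let Assumptions~\ref{asm:inv}--\ref{asm:data} hold, and let $\beta\in(\rho/2,1)$. For large $N$, with probability at least $1-CN^{-3}$,
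\[
|\mu_N^i(\xi)-c_i(\xi)|\le e^{\kappa^\beta}\sigma_N(\xi)+e^{-\kappa\log^3\kappa}
\]
for all $\xi\in\Omega$, all $i$, and all $S=S_i$ satisfying \eqref{eq:kernel} and \eqref{eq:growth}.
\end{lem}

\begin{proof}
\emph{Step 1: geometry of the samples.}
The pair $(x_\dd(t),u_\dd(t))$ is a Lipschitz function of $\xi_t$, because $u_\dd(t)=c(\xi_t)$. By Assumption~\ref{asm:data}-(b) and a union bound, the inputs are pairwise at least $N^{-5}$ apart, except with probability $CN^{-3}$. Hence $\|\xi_s-\xi_t\|\ge N^{-6}$ for $s\ne t$.

Cover $\XX_e\times\UU$ by $O(N)$ grid cells of side $1/\kappa$. Given $\FF_{t-\ell}$, sample $t$ falls in a fixed cell with probability at most $W^2/N$. Let $Y$ count the visits to this cell at times $\ell\le t<N$ in one residue class modulo $\ell+1$. Successive conditioning gives $\mathbb Ee^Y\le e^{(e-1)W^2}$, so $Y\ge4\log N$ has probability at most $CN^{-4}$. Take a union bound over cells and classes. Except with probability $CN^{-3}$, each $\xi_t$ has at most $C\log N$ training inputs within distance $1/\kappa$. The rest of the proof is deterministic.

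\emph{Step 2: stability of interpolation.}
Let $L$ be the diameter of $\Omega$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Define
\[
p_t(\xi):=\frac{\mathsf T_j\big(1+(\kappa^{-2}-\|\xi-\xi_t\|^2)/L^2\big)}{\mathsf T_j\big(1+\kappa^{-2}/L^2\big)}
\prod_{s:\ 0<\|\xi_s-\xi_t\|\le1/\kappa}\frac{\|\xi-\xi_s\|^2}{\|\xi_t-\xi_s\|^2}.
\]
On $\Omega$, the product is at most $e^{C\log^2N}$. The first factor has modulus at most $1$ on $\Omega$, and at most $2(1+1/(\kappa L))^{-j}$ where $\|\xi-\xi_t\|\ge1/\kappa$. For a suitable $j=O(\kappa\log^2\kappa)$, we thus have $p_t(\xi_t)=1$ and $|p_t(\xi_s)|\le1/(2N)$ for $s\ne t$.

By diagonal dominance, any data bounded by $1$ are interpolated by a function $E\sum_t\alpha_tp_t$ with $|\alpha_t|\le2/\min_\Omega E$. The polynomials have degree $O(\kappa\log^2\kappa)$. Using \eqref{eq:polynorm} and the minimality of the norm of $I_Ng$, we obtain, for every bounded function $g$ on $\Omega$,
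\begin{equation}\label{eq:leb}
\|I_Ng\|_\Omega\le\|I_Ng\|_\HH\le e^{C\kappa\log^3\kappa}\|g\|_\Omega .
\end{equation}

\emph{Step 3: approximation from the RKHS.}
Write $c_i(\xi)=E(\xi)F(S^{1/2}\xi)$. By \eqref{eq:growth}, $|F(\zeta)|\le b\exp(\|\zeta\|^2/2+C\|\zeta\|^\rho)$. Let $F_{(j)}$ be the homogeneous part of $F$ of degree $j\ge1$. Cauchy's formula on the sphere $\|\zeta\|=\sqrt j$ and homogeneity give
\begin{equation}\label{eq:homog}
|F_{(j)}(\zeta)|\le b\,e^{j/2+Cj^{\rho/2}}\big(\|\zeta\|/\sqrt j\big)^j .
\end{equation}
By \eqref{eq:fock} and Stirling's formula, the corresponding element of $\HH$ has squared norm at most
\[
b^2e^{j+2Cj^{\rho/2}}j^{-j}\,\frac{(j+2n-1)!}{(2n-1)!}\le e^{C'j^{\rho/2}} .
\]
Let $K=\lceil\kappa\log^4\kappa\rceil$, and let $g\in\HH$ be obtained by truncating $F$ at degree $K$. For large $N$, we have $\|g\|_\HH\le e^{CK^{\rho/2}}\le e^{\kappa^\beta}$. Summing \eqref{eq:homog} over $j>K$ gives $\|c_i-g\|_\Omega\le e^{-K}$. Finally,
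\[
|c_i-I_Nc_i|\le|g-I_Ng|+|c_i-g|+|I_N(c_i-g)|
\le e^{\kappa^\beta}\sigma_N+\big(1+e^{C\kappa\log^3\kappa}\big)e^{-K}
\]
on $\Omega$, by \eqref{eq:leb}. This proves the lemma.
\end{proof}

We can now state the main result. For the closed loop \eqref{eq:plant}, \eqref{eq:ctrl}, let
\[
e_N:=\sup_{x(0)\in\XX_R}\ \sup_{t\ge0}\|x(t)-x_R(t)\| .
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:contr}--\ref{asm:data} hold, and recall that $d=n+m$ and $\kappa=(d!\,N)^{1/d}$.
\begin{itemize}
\item[(a)] If the plant is real-analytic, there is $a>0$ such that, for all large $N$, $e_N\le e^{-a\kappa}$ with probability at least $1-N^{-2}$.
\item[(b)] If the plant is matched, then for each $\eta\in(0,1)$ and all large $N$, $e_N\le\kappa^{-(1-\eta)\kappa/2}$ with probability at least $1-N^{-2}$.
\end{itemize}
In either case, $e_N\to0$ almost surely. For each $\epsilon>0$ there is $\bar N$ such that, with probability at least $1-1/\bar N$, we have $e_N<\epsilon$ for every $N>\bar N$. As $\epsilon\to0$, one may take $\bar N=O(\log^d(1/\epsilon))$ in case (a), and
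\begin{equation}\label{eq:count}
\bar N=\frac{1+o(1)}{d!}\left(\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{d}
\end{equation}
in case (b).
\end{thm}

\begin{proof}
Apply Lemmas~\ref{lem:var} and~\ref{lem:escape}, using $\eta/2$ in case (b). Their failure probabilities sum to at most $N^{-2}$ for large $N$. On $\mathcal M\subset\Phi(Q)$, the error $\|\mu_N-c\|$ is at most
\[
\Delta:=\sqrt m\,\big(e^{\kappa^\beta}\bar P+e^{-\kappa\log^3\kappa}\big),
\]
where $\bar P$ is the bound on $P_N$ from Lemma~\ref{lem:var}. Since $\beta<1$, we have $\Delta\to0$, and Theorem~\ref{thm:track} gives $e_N\le\Gamma\Delta$ for large $N$. This proves (a), with a smaller $a$, and (b).

The statements about all large $N$ follow from $\sum_{N>\bar N}N^{-2}\le1/\bar N$. For fixed $\eta<1/2$ and small $\epsilon$, the bound in (b) is below $\epsilon$ as soon as
\[
\kappa\ge\frac{2\log(1/\epsilon)}{(1-2\eta)\log\log(1/\epsilon)} .
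\]
Since $N=\kappa^d/d!$ and $\eta$ is arbitrary, \eqref{eq:count} follows. In case (a), $\kappa>\log(1/\epsilon)/a$ suffices.
\end{proof}

\begin{rem}\label{rem:unif}
The events in the proof do not depend on the reference model or on the matrices $S_i$. One dataset therefore serves all reference models that satisfy Assumptions~\ref{asm:contr} and~\ref{asm:inv} with the same sets and constants. The hyperparameters may be fitted to the data, subject to \eqref{eq:kernel} and \eqref{eq:growth}. In case (b), the threshold on $N$ depends on the plant only through $A_0$, $B_0$, $R$, $L_f$, and the sets and constants in the assumptions.
\end{rem}

\begin{rem}
The deterministic statement of \cite{KCS23} is also recovered. Suppose that the plant is matched, that each $c_i$ lies in its RKHS, and that the points $w_t$ become dense in some cube $Z\subset Q$. Functions in the unit ball of $\HH$ are uniformly Lipschitz, so $\sigma_N\circ\Phi\to0$ uniformly on $Z$. Lemma~\ref{lem:prop} gives $P_N\to0$, and Theorem~\ref{thm:track} gives $e_N\to0$.
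\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the Number of Samples}\label{sec:lower}

Fix $1\le m\le n$ and one kernel \eqref{eq:kernel}, and let $\mathbf e$ be the first unit vector of $\R^m$. For $g\in\HH$ with $\|g\|_\HH\le\frac12\min(1,h_-)$, define a plant by
\begin{equation}\label{eq:family}
x^+=[x_{m+1};\dots;x_n;y],\qquad y+\mathbf e\,g([x;x^+])=u .
\end{equation}
The reproducing property gives $|g|\le\|g\|_\HH\le\frac12$ and $\|\nabla g\|\le\|g\|_\HH/h_-\le\frac12$ on $\R^{2n}$. Hence $y$ is a well-defined real-analytic function of $(x,u)$, and the plant is both real-analytic and matched. Consider the reference models
\[
f_R(x,t)=[x_{m+1};\dots;x_n;r],\qquad r\in[-1,1]^m,\qquad\XX_R=[-1,1]^n .
\]
Assumptions~\ref{asm:contr}--\ref{asm:growth} hold with $\Theta=\operatorname{diag}(2,\dots,2^n)$, $\gamma=\frac12$, $\epsilon_0=1$, $\XX_e=[-2,2]^n$, $\UU=[-2,2]^m$, $b=2$, and $\rho=1$. Also, $L_f=2$ is admissible.

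Start from $x_\dd(0)=0$ and apply independent inputs uniform on $[-1,1]^m$. Each new $y$ is then bounded and has a bounded conditional density, and after $\lceil n/m\rceil$ steps the state consists of entries of these vectors. So Assumption~\ref{asm:data} holds with constants independent of $g$. By Remark~\ref{rem:unif}, the count \eqref{eq:count} is sufficient uniformly over this family.

We compare it with an arbitrary \emph{procedure with $N$ experiments}. In each experiment, the procedure chooses any $(x,u)\in\R^{n+m}$ and observes $x^+$ exactly. It is then told $r$ and $x(0)$, and controls the plant in any way. All its decisions are Borel functions of its observations and of an independent random seed.

\begin{thm}\label{thm:lower}
Let $\eta>0$. For all large $N$ and every procedure with $N$ experiments, there is a plant \eqref{eq:family} such that, with probability at least $1/2$,
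\[
\|x(1)-x_R(1)\|>\kappa^{-(1+\eta)\kappa/2}
\]
for some rational point $[x(0);r]\in[-1,1]^d$. Consequently, the leading constant in \eqref{eq:count} cannot be reduced by any such procedure.
\end{thm}

The perturbations below, a Gaussian times a polynomial, are those used in one variable in \cite{KS22}. Averaging over a random plant is Bakhvalov's method; see \cite{Nov88}. An additional difficulty here is that the point at which $g$ is observed depends on $g$.

\begin{proof}
Let $k=\lceil\kappa\rceil$, so that $D:=D_k>N$. Put $\epsilon:=\kappa^{-(1+\eta)\kappa/2}$ and $\varrho:=\kappa^{-(1+\eta/2)\kappa/2}$. For $\xi=[x;x^+]$, let $z=[x;y]$, where $y$ consists of the last $m$ entries of $x^+$. Define
\[
g_\vartheta(\xi):=E(\xi)\sum_{|\alpha|\le k}\vartheta_\alpha z^\alpha,\qquad\vartheta\in\mathbb B:=\{\vartheta\in\R^D:\|\vartheta\|<\varrho\}.
\]
By \eqref{eq:polynorm}, $\|g_\vartheta\|_\HH\le C^k\sqrt{k!}\,\varrho\le N^{-2}$ for large $N$. So $g_\vartheta$ is admissible in \eqref{eq:family}, and $\|\nabla g_\vartheta\|\le1/(2N)$.

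Say that the procedure succeeds if $\|x(1)-x_R(1)\|\le\epsilon$ for all rational $[x(0);r]\in[-1,1]^d$. By Fubini's theorem, it suffices to fix the seed, draw $\vartheta$ uniformly from $\mathbb B$, and show that success has probability less than $1/2$.

We claim that, given the first $j\le N$ observations, $\vartheta$ is distributed on a slice $\mathbb B\cap\mathcal A_j$, where $\mathcal A_j$ is an affine subspace of dimension at least $D-j$. Moreover, its density on the slice has a ratio of supremum to infimum at most $(1+2/N)^j$. This holds for $j=0$. Given $j<N$ observations, the next experiment $(x,u)$ is fixed. The only unknown entry of $x^+$ is $y_1$, the unique solution of
\[
y_1+\vartheta^T\chi(y_1)=u_1 ,
\]
where $\chi$ is a known smooth map with $|\vartheta^T\chi'|\le1/(2N)$. Let $\Pi$ project orthogonally onto the direction space of $\mathcal A_j$. The gradient of $y_1(\vartheta)$ along the slice is
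\[
-\frac{\Pi\chi(y_1)}{1+\vartheta^T\chi'(y_1)} .
\]
If it vanishes at one point, then the same $y_1$ solves the equation on the whole slice, and the observation changes nothing. Otherwise, the level sets of $y_1$ are hyperplane sections of the slice. By the coarea formula, the conditional density on a level set is proportional to the old density divided by the norm of this gradient. On a level set, $\Pi\chi(y_1)$ is constant. So the density ratio grows by a factor of at most $(2N+1)/(2N-1)\le1+2/N$, which proves the claim.

The final slice is thus a ball of dimension at least one, with density ratio at most $e^2$. Its radius is at least $\varrho-\|\vartheta\|$. This is at least $\varrho/(4D)$ with probability $(1-1/(4D))^D\ge3/4$.

All plants in the final slice receive the same first input $\hat u(z)$ for a given $z=[x(0);r]$. The left side of the second equation in \eqref{eq:family} is $2$-Lipschitz in $y$. Success therefore implies
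\[
\big\|\hat u(z)-r-\mathbf e\,g_\vartheta([x(0);x_R(1)])\big\|\le2\epsilon
\]
for all rational $z\in[-1,1]^d$. If $\vartheta$ and $\vartheta'$ in the slice both succeed, then by continuity $|\sum_\alpha(\vartheta_\alpha-\vartheta'_\alpha)z^\alpha|\le C\epsilon$ on $[-1,1]^d$. By (F2), $\|\vartheta-\vartheta'\|\le C^k\epsilon$. The probability of success is therefore at most
\[
\frac14+e^2\,\frac{4DC^k\epsilon}{\varrho}=\frac14+4e^2DC^k\kappa^{-\eta\kappa/4}<\frac12
\]
for large $N$. Solving $\epsilon=\kappa^{-(1+\eta)\kappa/2}$ for $N$ and letting $\eta\to0$ gives the last assertion.
\end{proof}

Since the plants \eqref{eq:family} are real-analytic, the order of the count in Theorem~\ref{thm:main}-(a) is within a factor $(\log\log(1/\epsilon))^d$ of this lower bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative Examples}\label{sec:ex}

With the parameter values of \cite{KCS23}, the discretized inverted pendulum is
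\[
x_1^+=x_2,\qquad x_2^+=1.875x_2-0.875x_1+0.49\sin x_1+1.25u .
\]
Its transitions lie in a hyperplane of $\R^4$, and its inverse model
\[
c([x;x^+])=0.8\,(x_2^+-1.875x_2+0.875x_1-0.49\sin x_1)
\]
is not in the RKHS of any SE kernel. The guarantee of \cite{KCS23} thus does not apply. However, the plant is matched, and Assumption~\ref{asm:growth} holds with $\rho=1$. For a signal with $|\phi|\le\pi$, the reference model $f_R(x,t)=[x_2;\phi(t+2)]$ satisfies Assumption~\ref{asm:contr} with $\XX_R=[-\pi,\pi]^2$, $\Theta=\operatorname{diag}(1,2)$, and $\gamma=\frac12$. Assumption~\ref{asm:inv} holds for a large enough interval $\UU$.

Collect data from the origin under $u=0.6x_1-1.4x_2+\omega(t)$, where the $\omega(t)$ are independent and uniform on $[-\delta,\delta]$. Then
\[
|x_2^+|\le0.74\max(|x_1|,|x_2|)+1.25\delta ,
\]
so the trajectory never leaves $[-5\delta,5\delta]^2$. Lemma~\ref{lem:rank} gives Assumption~\ref{asm:data} with $\ell=2$. Hence, for any fixed $\delta>0$, a record of
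\[
\Big(\frac43+o(1)\Big)\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^3
\]
steps near the upright position gives accuracy $\epsilon$ on all of $\XX_R$, for every such signal $\phi$, with probability tending to one.

For a curved surface of transitions, consider $x_1^+=x_2+\frac12\sin x_2$, $x_2^+=\sin x_1+u$, with $c([x;x^+])=x_2^+-\sin x_1$. Independent uniform inputs produce a bounded trajectory, and Lemma~\ref{lem:rank} applies with $\ell=2$. For $|\phi|\le1$, the reference model $[x_2+\frac12\sin x_2;\phi(t)]$ is feasible and contractive, with $\XX_R=[-2,2]\times[-1,1]$, $\Theta=\operatorname{diag}(1,4)$, and $\gamma=9/16$. By Theorem~\ref{thm:main}-(a), $O(\log^3(1/\epsilon))$ steps suffice.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

For real-analytic or matched plants whose inverse model satisfies a growth bound, the MR-GPR controller can be trained on one bounded, randomly excited trajectory of length polylogarithmic in $1/\epsilon$. For matched plants, this length is asymptotically optimal in the worst case when the reference is announced after the experiment. The analysis assumes exact measurements and exact arithmetic. Its constants depend on the plant and deteriorate as the dither shrinks, so it does not replace a certificate computed from the data, such as that of \cite{Jang26}. The exact order of the sample complexity for unmatched plants remains open.

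\end{document}
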